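# One Hash Unit per Example: The Fly Bloom Filter Classifier Adapts to Intrinsic Dimension Without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-binary Fly Bloom Filter classifier of Sinha and Ram (2020) multiplies a weight by $1-c$ whenever a hash unit fires on a training example. We ask what neighborhood size this decay selects. Suppose that $n$ examples lie on a $k$-dimensional manifold, that the class probabilities are Lipschitz and bounded below, and that a fixed fraction of the $m$ hash units is active. We show that the worst-case pointwise excess risk has exact order $m^{-1/(k+2)}(1+\sqrt{m/n})$. The single choice $m=n$ therefore attains the minimax rate $n^{-1/(k+2)}$, with no logarithmic loss, no knowledge of $k$, and any fixed $c\in(0,1)$. This holds for every $k$ with a thresholded Gaussian hash. For $k\ge4$, the upper bound also holds for the sparse binary winner-take-all FlyHash, applied to a random linear image of the input. In contrast, the binary filter is reduced to guessing in the same setting, and no fixed monotone radial kernel is optimal in two consecutive dimensions.

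## 1 Introduction: A filter that picks its own neighborhood

FlyHash (Dasgupta et al., 2017) models the olfactory circuit of the fruit fly. It lifts an input to $m$ random coordinates and keeps the largest ones, about 5% in the fly. A Fly Bloom Filter (Dasgupta et al., 2018) records which coordinates a data set has activated. Sinha and Ram (2020) keep one filter per class and assign a test point to the class that finds it least novel. Their non-binary classifier, FBFC\*, lets each weight decay geometrically with the number of examples that activate it. They observe that accuracy hardly depends on the decay rate $c<1$ and falls sharply at $c=1$. Their theorems concern only $c=1$.

When the active fraction is constant, a typical unit responds to a constant fraction of the data, so averaging over active units cannot be consistent. FBFC\* does not average, however. Its score is dominated by the active units that have fired least often. We ask how large a neighborhood these units encode, and whether it is the right one. The answer is that it is the right one in every intrinsic dimension at once, exactly when $m$ is proportional to $n$. Our contributions are:

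- A finite-sample error bound showing that one setting of FBFC\* is minimax optimal on manifolds of unknown dimension. It also adapts to a margin condition.
- A verification of the hypotheses for Gaussian hashes and for sparse binary FlyHash with exact winner-take-all.
- A matching lower bound in $m$, and a proof that the guarantee covers every fixed $c\in(0,1)$ and collapses at $c=1$.
- An example where FBFC\* is inconsistent because a class is absent far from the test point. Randomizing half the training labels restores the optimal rate.
- A proof that no fixed monotone radial kernel has the same adaptivity.

Section 2 reviews earlier work and Section 3 defines the classifier. Section 4 gives the upper bounds, Section 5 gives the converse results, and Section 6 concludes. The proofs are in the Supplement.

## 2 Related work

Sinha and Ram (2020) and Ram and Sinha (2022) give conditions under which the binary filter agrees with a nearest-neighbor classifier. With $\rho$ active units they need $m$ of order at least $n\rho$, together with separation or symmetry assumptions. We compare with the Bayes classifier and take $\rho$ proportional to $m$.

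The closest work concerns expand-and-sparsify representations. Dasgupta and Tosh (2020) show that winner-take-all with random unit rows does not adapt to a manifold. They obtain adaptive approximation from Gaussian rows by fitting each unit's threshold to the input distribution and discarding rows far from the manifold. Lemma 1(iii) below is a variant of their observation that rows near the manifold have local response regions. Sinha (2024) proves minimax classification rates for averaging readouts with suitably chosen hash parameters. His manifold result replaces winner-take-all by empirical thresholds. Sinha and Tosh (2026) obtain optimal density estimates with $m=\Theta(n)$ and a dimension-dependent number of winners, and leave adaptation to intrinsic dimension open. In our result the hash never sees the data, no row is discarded, and no parameter needs to be matched to $k$.

Other methods adapt to intrinsic dimension by selecting a scale from the data (Bickel and Li, 2007; Kpotufe, 2011), including in a stream (Kpotufe and Orabona, 2013). Matérn Gaussian process regression adapts without such a step (Rosa et al., 2023), but it solves a linear system in the whole sample. FBFC\* only increments counters.

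For $c$ near 1, FBFC\* compares the smallest class counts among random halfspaces containing the test point. This resembles the count-min sketch (Cormode and Muthukrishnan, 2005), and maximum-depth classification (Ghosh and Chaudhuri, 2005) with the random Tukey depth (Cuesta-Albertos and Nieto-Reyes, 2008). We know of no comparable rate for those rules.

## 3 The decayed Fly Bloom Filter classifier (FBFC\*)

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^D$ and labels lie in $[L]$. A random hash $h:\mathbb S\to\{0,1\}^m$ is drawn independently of the training set $(X_1,Y_1),\dots,(X_n,Y_n)$.

**Training and inference.** One pass computes the counts $N_{ij}=\#\{l:Y_l=i,\ h(X_l)_j=1\}$. The scores and the prediction at $x$ are

$$F_i(x)=\sum_{j:\,h(x)_j=1}(1-c)^{N_{ij}},\qquad \hat y(x)=\arg\min_{i\in[L]}F_i(x),$$

with ties broken uniformly at random. With $0^0=1$, the case $c=1$ is the binary filter.

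**Hashes.** Fix an active fraction $\varphi\in(0,1/2)$. Let $\tau>0$ be the upper $\varphi$-quantile of $N(0,1)$ and let $\rho=\lceil\varphi m\rceil$. The map $\Gamma_\rho$ marks the $\rho$ largest entries of a vector, breaking ties by index. We consider three hashes.

- *Threshold hash:* $h(x)_j=\mathbf 1\{\theta_j^\top x\ge\tau\}$, with independent $\theta_j\sim N(0,I_D)$. Replacing winner-take-all by a population quantile is the device used in the analyses of Dasgupta et al. (2018) and Sinha and Ram (2020).
- *Gaussian winner-take-all:* $h(x)=\Gamma_\rho(\theta_1^\top x,\dots,\theta_m^\top x)$, with the same rows.
- *FlyHash:* $h(x)=\Gamma_\rho(M\Omega x)$. The rows of $M\in\{0,1\}^{m\times d}$ are independent and uniform among vectors with exactly $s$ ones. The matrix $\Omega\in\mathbb R^{d\times D}$ is independent of $M$ and has independent standard normal entries.

The matrix $\Omega$ plays the role of $d$ receptors. Some such growing layer is needed: for fixed $d$, FlyHash sees only the ordering of $\binom ds$ subset sums and has bounded resolution.

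**Why $m=n$.** Here is the intuition. A unit that is active at $x$ responds only within distance about $r$ if its activation exceeds $\tau$ by $O(r^2)$, its row has tangential part $O(r)$, and the rest of the row is not too large. This has probability about $r^{k+2}$, so the smallest such region satisfies $mr^{k+2}\approx1$. The bias $r$ and the noise $(nr^k)^{-1/2}$ balance when $nr^{k+2}\approx1$. For $m=n$ these are the same equation.

## 4 Theoretical analysis

We first prove a bound for any hash with two abstract properties, and then verify the properties in two special cases.

### 4.1 Preliminaries

The examples are i.i.d. The inputs have law $\mu$ with support $\mathcal X\subset\mathbb S$, and $\eta_i(u)=\Pr(Y=i\mid X=u)$. Let $B(u,r)$ be the open Euclidean ball. Fix $k\ge1$ and $K\ge2L$. We assume that each $u\in\mathcal X$ has a $k$-dimensional subspace $T_u\perp u$ such that:

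- **(A1)** $\operatorname{dist}(u'-u,T_u)\le K\|u'-u\|^2$ for all $u'\in\mathcal X$.
- **(A2)** $\mu(B(u,r))\le Kr^k$ for all $r>0$.
- **(A3)** $\mu\{u'\in B(u,r):e^\top(u'-u)\ge r/K\}\ge r^k/K$ for all unit vectors $e\in T_u$ and all $0<r\le1$.

These hold for some $K$ when $\mathcal X$ is a compact $C^2$ submanifold of dimension $k$ without boundary and $\mu$ has a density bounded above and below. Condition (A1) is the positive-reach condition of Federer (1959).

Let $\mathcal P$ be the set of $\eta$ for which every $\eta_i$ is $K$-Lipschitz and at least $1/K$ on $\mathcal X$. Put $\Delta_i(x)=\max_{i'}\eta_{i'}(x)-\eta_i(x)$. The pointwise excess risk is $\mathcal E(x)=\mathbb E\,\Delta_{\hat y(x)}(x)$, where the expectation covers the sample, the hash and the tie-breaking. The usual excess risk is $\int\mathcal E\,d\mu$.

The *response region* of unit $j$ is $R_j=\{u\in\mathcal X:h(u)_j=1\}$. For a slack $\xi\ge0$, define

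$$R^-(\theta)=\{u\in\mathcal X:\theta^\top u>\tau+\xi\},\qquad R^+(\theta)=\{u\in\mathcal X:\theta^\top u\ge\tau-\xi\}.$$

A hash is *$\xi$-admissible* if there are possibly dependent vectors $\theta_1,\dots,\theta_m\sim N(0,I_D)$, independent of the sample, and a constant $C_0$, such that:

- **(H1)** For every $j$ and every Borel set $A$ of Gaussian measure $p>0$, $\Pr(\theta_l\notin A\text{ for all }l\ne j\mid\theta_j)\le C_0(mp)^{-2}$.
- **(H2)** With probability at least $1-C_0/m$, we have $R^-(\theta_j)\subset R_j\subset R^+(\theta_j)$ for all $j$.

Throughout, $m,n\ge2$. The letter $C$ denotes constants that depend only on $k,D,K,L,\varphi,s,C_0$ and the margin exponent $a$ below. We write

$$\epsilon=m^{-1/(k+2)},\qquad \delta=(n\epsilon^k)^{-1/2}=\epsilon\sqrt{m/n}.$$

### 4.2 Connection to the Bayes classifier

Small response regions need not be local, since a halfspace can graze the manifold in several places. The next lemma says that this is rare.

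**Lemma 1.** *Let $x\in\mathcal X$, $\theta\sim N(0,I_D)$, $r,t\in(0,1]$ and $\xi\le r^2$. For a suitable constant $C_1\ge1$, define*

$$A_r=\{\theta:x\in R^+(\theta),\ \mu(R^-(\theta))<r^k/K\},\qquad G_r=\{\theta:x\in R^-(\theta),\ R^+(\theta)\subset B(x,C_1r)\}.$$

*Then:*

- *(i) $\Pr(A_r)\le Cr^{k+2}$.*
- *(ii) $\Pr\big(\theta\in A_r,\ R^+(\theta)\not\subset B(x,t)\big)\le Cr^{k+4}/t^2$.*
- *(iii) $\Pr(G_r)\ge r^{k+2}/C$.*

**Theorem 2.** *Let the hash be $\xi$-admissible and suppose that*

$$\frac{18\ln n}{n\epsilon^k}\le c<1.\tag{1}$$

*Let $x\in\mathcal X$, $t\in(0,1]$ and $\Delta>0$. Suppose that $\eta_i\ge1/K$ on $\mathcal X$ and that $\eta_i-\eta_{i'}\ge\Delta$ on $\mathcal X\cap B(x,t)$. Then*

$$\Pr\big(F_{i'}(x)\le F_i(x)\big)\le C\left[\Big(\frac\epsilon t\Big)^2+\Big(\frac\delta\Delta\Big)^{2+4/k}+m\xi^{1+k/2}\right].$$

*Proof (sketch).* By Lemma 1(i), with high probability every active region inside $B(x,t)$ holds more examples of class $i$ than of class $i'$. By parts (ii) and (iii), some active region inside $B(x,t)$ has much less mass than every active region that leaves the ball. The decay turns this ratio of masses into an exponentially large ratio of weights. The full proof is in Supplement S1.3.

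We say that $\eta$ has *margin exponent* $a\in[0,1)$ if $\mu\{0<\Delta_i\le y\}\le Ky^a$ for all $i$ and all $y>0$.

**Corollary 3.** *Let the hash be $\xi$-admissible, assume (1), and let $\eta\in\mathcal P$. Then*

$$\sup_{x\in\mathcal X}\mathcal E(x)\le C\big(\epsilon+\delta+m\xi^{1+k/2}\big).$$

*If $\eta$ has margin exponent $a$, then $\int\mathcal E\,d\mu\le C\big((\epsilon+\delta)^{1+a}+m\xi^{1+k/2}\big)$.*

For $m=n$, condition (1) reads $18n^{-2/(k+2)}\ln n\le c<1$. Any fixed $c\in(0,1)$ satisfies it for large $n$, whatever $k$ is.

**Removing the lower bound on $\eta$.** Replace each training label, with probability $1/2$, by a uniformly random one. This turns $\eta_i$ into $\eta_i/2+1/(2L)\ge1/K$ and halves every $\Delta_i$. After this step, Corollary 3 holds for all $K$-Lipschitz $\eta$, with risk measured on the original labels.

### 4.3 Special case I: Gaussian rows

**Theorem 4.** *The threshold hash is $0$-admissible. Gaussian winner-take-all is $\xi$-admissible with $\xi=C\sqrt{\ln m/m}$. Consequently, let $m=n$, assume (1), and let $\eta\in\mathcal P$. With the threshold hash, for every $k\ge1$,*

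$$\sup_{x\in\mathcal X}\mathcal E(x)\le Cn^{-1/(k+2)},\tag{2}$$

*and under margin exponent $a$,*

$$\int\mathcal E\,d\mu\le Cn^{-(1+a)/(k+2)}.\tag{3}$$

*With Gaussian winner-take-all, (2) holds for $k\ge3$ and (3) holds for $k\ge4$.*

These are the minimax rates for Lipschitz class probabilities in dimension $k$ with a regular density (Audibert and Tsybakov, 2007). The usual lower bound places disjoint bumps of height and radius $n^{-1/(k+2)}$ on $\eta\equiv1/2$. It therefore applies on a manifold and is unaffected by the requirement $\eta_i\ge1/K$.

### 4.4 Special case II: Sparse binary rows

**Theorem 5.** *Let $s\ge1$ be fixed and let $d\ge\max\{s,m^{2/(s+1)}\}$. Then FlyHash is $\xi$-admissible with $\xi=C\sqrt{\ln m/\min\{m,d\}}$. If in addition $k\ge4$, $m=n$, $d\ge n^{4/k}$, (1) holds and $\eta\in\mathcal P$, then (2) and (3) hold.*

For example, $d=n$ covers all $k\ge4$. The setting $s=6$, $\varphi=0.05$, $c=1/2$, $d=\lceil\sqrt n\rceil$, $m=n$ is rate optimal on every manifold of dimension at least 8.

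## 5 Hyper-parameters and baselines

The results in this section are theoretical; we report no experiments.

### 5.1 Dependence on hyper-parameters

Both terms in Corollary 3 are real.

**Theorem 6.** *Take the threshold hash and $L=2$. Assume (1) and $m,n\ge C$. Then for every $x\in\mathcal X$,*

$$C^{-1}m^{-\frac1{k+2}}\big(1+\sqrt{m/n}\big)\le\sup_{\eta\in\mathcal P}\mathcal E(x)\le Cm^{-\frac1{k+2}}\big(1+\sqrt{m/n}\big).$$

Within this range, the rate $n^{-1/(k+2)}$ is attained if and only if $m=\Theta(n)$. Next, neither the decay nor the lower bound on $\eta$ can be dropped.

**Theorem 7.**

- *(a) Let $c=1$, let the hash be $\xi$-admissible, and let $\eta\in\mathcal P$. For each $x\in\mathcal X$, all $L$ scores vanish with probability at least $1-C(mn^{-1-2/k}+m\xi^{1+k/2}+1/m)$.*
- *(b) For every $k\ge1$ there are a manifold and a Lipschitz $\eta$ with the following property. With the threshold hash, $m=n$, any fixed $c\in(0,1)$ and unmodified labels, $\liminf_n\int\mathcal E\,d\mu>0$.*

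In the settings of Theorems 4 and 5, FBFC\* is thus rate optimal for every fixed $c\in(0,1)$, while at $c=1$ it is asymptotically a uniform guess. This matches the plateau and the drop that Sinha and Ram (2020) observed.

### 5.2 Comparison to fixed kernels

A *fixed kernel rule* predicts $\arg\max_i\sum_{l:Y_l=i}\kappa_n(\|X_l-x\|)$, with random tie-breaking. Here $\kappa_n:[0,2]\to[0,\infty)$ is nonincreasing and may depend on $n$, but not on the data. An example is the linearization of FBFC\* at $c=0$, averaged over the threshold hash.

**Theorem 8.** *Let $L=2$. Suppose that a fixed kernel rule satisfies $\sup_{\eta\in\mathcal P}\mathcal E(x)=O(n^{-1/(k+2)})$ for the uniform distribution on the $k$-sphere. Then for the uniform distribution on the $(k+1)$-sphere,*

$$\sup_{\eta\in\mathcal P}\mathcal E(x)=\Omega\big(n^{-1/(2k+4)}/\ln n\big).$$

The optimal rate there is $n^{-1/(k+3)}$, which is polynomially smaller.

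## 6 Conclusions and future work

With one hash unit per example, the decay in FBFC\* selects the minimax neighborhood size on a manifold of unknown dimension. The classifier needs no validation set, no second pass and no data-dependent hash.

Several questions remain. Our constants depend on $D$, possibly exponentially. We have not treated exact winner-take-all for $k\le2$, where the fluctuations of the threshold are too large for our argument. The rule $m=n$ is tied to Lipschitz smoothness, and we claim no adaptation to other smoothness classes. Finally, the proofs use the flatness condition (A1), so they do not cover general doubling measures.

## S1 Supplementary material for Section 4

### S1.1 Proof of Lemma 1

Fix an integer $\ell\ge1$ and put $\Lambda=3K^2\ell$. Let $P_u$ be the orthogonal projection onto $T_u$. We first show that if $\theta\in A_r$ and $\|\theta\|\le\ell$, then

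$$|\theta^\top u-\tau|\le\Lambda r^2\quad\text{and}\quad\|P_u\theta\|\le\Lambda r\qquad\text{for every }u\in R^+(\theta).\tag{S1}$$

Choose a unit vector $e\in T_u$ with $P_u\theta=\|P_u\theta\|e$. The set in (A3) has more mass than $R^-(\theta)$, so it contains a point $u'\in\mathcal X\setminus R^-(\theta)$. By (A1),

$$\tau+\xi\ge\theta^\top u'\ge\theta^\top u+\|P_u\theta\|\,r/K-K\ell r^2.$$

Hence $(\theta^\top u-\tau+\xi)+\|P_u\theta\|r/K\le3K\ell r^2$. Both terms on the left are nonnegative, and (S1) follows.

**(i)** By (S1) at $u=x$, the set $A_r\cap\{\|\theta\|\le\ell\}$ has Lebesgue volume at most $C\ell^Dr^{k+2}$. The Gaussian density is at most $e^{-(\ell-1)^2/2}$ where $\|\theta\|\ge\ell-1$. Summing over $\ell$ gives (i).

**(ii)** We may assume that $\mathcal X\not\subset B(x,t)$. Define

$$\Psi(\theta)=\max\{\theta^\top(u-x):u\in\mathcal X\setminus B(x,t)\}.$$

This function is positively homogeneous. Since $x^\top(u-x)=-\|u-x\|^2/2$ on the sphere,

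$$\Psi(\theta+\lambda x)\le\Psi(\theta)-\lambda t^2/2\qquad(\lambda\ge0).\tag{S2}$$

Let $E$ be the set of $\theta\in A_r$ with $\|\theta\|\le\ell$ and $R^+(\theta)\not\subset B(x,t)$. For $\theta\in E$, both $x$ and the maximizer in $\Psi(\theta)$ lie in $R^+(\theta)$. So (S1) gives $|\Psi(\theta)|\le2\Lambda r^2$. For every $\lambda\in[1,2]$, the dilate $\lambda E$ is therefore contained in

$$E'=\{\theta:\|\theta\|\le2\ell,\ \|P_x\theta\|\le2\Lambda r,\ |\Psi(\theta)|\le4\Lambda r^2\}.$$

By (S2), each line parallel to $x$ meets $E'$ in length at most $16\Lambda r^2/t^2$. Thus $\operatorname{vol}(E')\le C\ell^Dr^{k+2}/t^2$.

If $\theta\in\lambda E$ with $\lambda\in[1,2]$, then $|\theta^\top x-\lambda\tau|\le2\Lambda r^2$ by (S1). For fixed $\theta$, this confines $\lambda$ to an interval of length $4\Lambda r^2/\tau$. By Fubini's theorem,

$$\operatorname{vol}(E)\le\int_1^2\operatorname{vol}(\lambda E)\,d\lambda\le\frac{4\Lambda r^2}\tau\operatorname{vol}(E')\le C\ell^{D+1}\frac{r^{k+4}}{t^2}.$$

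Sum over $\ell$ as in (i).

**(iii)** Write $\theta=\alpha x+b+w$, with $b\in T_x$ and $w$ orthogonal to $x$ and $T_x$. The event

$$\tau+r^2<\alpha\le\tau+2r^2,\qquad\|b\|\le r,\qquad\|w\|\le\tau/(4K)$$

has probability at least $r^{k+2}/C$. On this event $x\in R^-(\theta)$. If $u\in R^+(\theta)$ and $y=\|u-x\|$, then (A1) gives

$$\tau-r^2\le\theta^\top u\le\tau+2r^2-\tau y^2/2+ry+\tau y^2/4.$$

Hence $y<C_1r$ for a constant $C_1\ge1$. ∎

### S1.2 Auxiliary lemma

**Lemma S1.**

- *(a) For $\theta\sim N(0,I_D)$ and $\lambda>0$,*
$$\mathbb E\big[\mathbf 1\{x\in R^+(\theta)\}\,e^{-\lambda\mu(R^-(\theta))}\big]\le C(\lambda^{-1-2/k}+\xi^{1+k/2}).$$
- *(b) Condition on the hash. If $\int_{R_j}(\eta_i-\eta_{i'})\,d\mu\ge\Delta\,\mu(R_j)$ with $\Delta>0$, then $\Pr(N_{ij}\le N_{i'j})\le e^{-n\Delta^2\mu(R_j)/2}$.*

*Proof.* (a) Apply Lemma 1(i) with $r=\max\{(Kv)^{1/k},\sqrt\xi\}$. This gives

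$$\Pr\big(x\in R^+(\theta),\ \mu(R^-(\theta))<v\big)\le C(v^{1+2/k}+\xi^{1+k/2}),$$

which is trivial when $r>1$. Integrate against $\lambda e^{-\lambda v}\,dv$.

(b) Let $p$ and $p'$ be the probabilities that one example contributes to $N_{ij}$ and to $N_{i'j}$. Chernoff's method bounds the probability by $(1-(\sqrt p-\sqrt{p'})^2)^n$. Moreover,

$$(\sqrt p-\sqrt{p'})^2\ge\frac{(p-p')^2}{2(p+p')}\ge\frac{\Delta^2\mu(R_j)}2.\qquad∎$$

### S1.3 Proof of Theorem 2

Put $\beta=1-c$ and $C_2=(8K^3)^{1/k}C_1$. We may assume $\xi\le\epsilon^2$ and $C_2\epsilon\le t$, since otherwise the bound is trivial. Condition (1) gives $n\epsilon^k\ge18\ln n$, $m\le n^3$ and $c\ge1/n$.

We work on the event in (H2), which fails with probability at most $C_0/m\le C_0\epsilon^2/t^2$. Call unit $j$ *active* if $x\in R_j$, and *local* if $R_j\subset B(x,t)$.

**Step 1: active local units vote correctly.** Use Lemma S1(b), a union bound, and Lemma S1(a) with $\lambda=n\Delta^2/2$. The probability that (H2) holds and some active local unit has $N_{ij}\le N_{i'j}$ is at most

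$$Cm\big((n\Delta^2)^{-1-2/k}+\xi^{1+k/2}\big)=C\big((\delta/\Delta)^{2+4/k}+m\xi^{1+k/2}\big).$$

**Step 2: one local region is much smaller than all nonlocal ones.** Let $r_q=2^q\epsilon$ for $0\le q\le Q$, where $Q$ is the largest integer with $C_2r_Q\le t$. Let $q^*$ be the least $q\le Q$ for which some $\theta_l$ lies in $G_{r_q}$. By (H1) and Lemma 1(iii), for every $j$,

$$\Pr(\text{no }\theta_l\text{ lies in }G_{r_q}\mid\theta_j)\le C4^{-q(k+2)}.$$

So $q^*$ fails to exist with probability at most $C(\epsilon/t)^{2(k+2)}$. Applying the same bound at $q-1$ shows that $\Pr(q^*=q\mid\theta_j)\le C4^{-q(k+2)}$; this is trivial for $q=0$.

By Lemma 1(ii), the probability that some $j$ has $\theta_j\in A_{C_2r_{q^*}}$ and $R^+(\theta_j)\not\subset B(x,t)$ is at most

$$\sum_{q=0}^Qm\cdot\frac{Cr_q^{k+4}}{t^2}\cdot4^{-q(k+2)}\le\frac{C\epsilon^2}{t^2}\sum_{q\ge0}2^{-qk}\le\frac{C\epsilon^2}{t^2}.$$

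Exclude these events and put $v=K(C_1r_{q^*})^k\ge\epsilon^k$. By (A2), there is an active local unit $l$ with $\mu(R_l)\le v$. Every active nonlocal unit $j$ has $\theta_j\notin A_{C_2r_{q^*}}$, and therefore

$$\mu(R_j)\ge(C_2r_{q^*})^k/K=8Kv.$$

Since $\eta_i\ge1/K$ everywhere, each such region has class-$i$ mass at least $8v$.

**Step 3: the decay suppresses nonlocal units.** Condition on the hash and the vectors $\theta_j$. By Chernoff bounds, $N_{i'l}\le2nv$ and every active nonlocal unit has $N_{ij}\ge4nv$, except with probability at most

$$me^{-nv/3}\le mn^{-6}\le1/m.$$

Now consider

$$F_{i'}(x)-F_i(x)=\sum_{j\text{ active}}\big(\beta^{N_{i'j}}-\beta^{N_{ij}}\big).$$

By Step 1, each local term is at least $c\beta^{N_{i'j}}>0$. In particular, the term of unit $l$ is at least $c\beta^{2nv}$. Each nonlocal term is at least $-\beta^{4nv}$. By (1),

$$F_{i'}(x)-F_i(x)\ge\beta^{2nv}\big(c-me^{-2cnv}\big)\ge\beta^{2nv}\big(n^{-1}-n^{3-36}\big)>0.$$

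The last inequality uses $\beta>0$. Adding the failure probabilities proves the theorem. ∎

### S1.4 Proof of Corollary 3

Let $i$ be a Bayes label at $x$, and suppose $\Delta_{i'}(x)>0$. Apply Theorem 2 with $\Delta=\Delta_{i'}(x)/2$ and $t=\Delta_{i'}(x)/(4K)$. Write $\sigma=\epsilon+\delta$. Since probabilities are at most 1,

$$\Pr(\hat y(x)=i')\le C\min\{1,\sigma^2/\Delta_{i'}(x)^2\}+Cm\xi^{1+k/2}.$$

Multiplying by $\Delta_{i'}(x)$ and summing over $i'$ gives the first claim. For the second, split $\mathcal X$ into the set $\{\Delta_{i'}\le\sigma\}$ and the sets $\{2^q\sigma<\Delta_{i'}\le2^{q+1}\sigma\}$ for $q\ge0$. This gives

$$\int\min\{\Delta_{i'},\sigma^2/\Delta_{i'}\}\,d\mu\le C\sigma^{1+a}\sum_{q\ge0}2^{-q(1-a)}\le C\sigma^{1+a}.\qquad∎$$

### S1.5 Proof of Theorem 4

For independent rows, (H1) holds because $(1-p)^{m-1}\le e^{-mp/2}\le4(mp)^{-2}$. The threshold hash satisfies (H2) with $\xi=0$.

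For winner-take-all, let $\|\cdot\|_{\mathcal H}$ be the supremum norm over open and closed halfspaces of $\mathbb R^D$. We use the Vapnik–Chervonenkis bound (van der Vaart and Wellner, 1996): the empirical law of $N$ i.i.d. vectors differs from their law by at most $C/\sqrt N$ in expectation in this norm. Let $\hat\gamma$ be the empirical law of the rows and let $\gamma=N(0,I_D)$. With McDiarmid's inequality, the bound gives

$$\|\hat\gamma-\gamma\|_{\mathcal H}\le\zeta:=C\sqrt{\ln m/m}$$

with probability at least $1-1/m$.

For bounded $m$, (H2) is vacuous once $C_0$ is large. For large $m$, take $\xi=C(\zeta+1/m)$ such that

$$\Pr(N(0,1)>\tau+\xi)\le\varphi-\zeta,\qquad\Pr(N(0,1)\ge\tau-\xi)\ge\varphi+\zeta+1/m.$$

Then, for every $u\in\mathbb S$, at most $\rho$ activations exceed $\tau+\xi$, so all of them win. At least $\rho$ activations reach $\tau-\xi$, so every winner does. This is (H2).

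Up to logarithms, $m\xi^{1+k/2}$ is $m^{-(k-2)/4}$. This is $O(\epsilon)$ for $k\ge3$ and $O(\epsilon^2)$ for $k\ge4$. Corollary 3 completes the proof. ∎

### S1.6 Proof of Theorem 5

Let $S_j$ be the support of row $j$ of $M$, and let $\omega_1,\dots,\omega_d$ be the rows of $\Omega$. Put $\theta_j=s^{-1/2}\sum_{b\in S_j}\omega_b$. Each $\theta_j$ is standard normal, and $h(x)=\Gamma_\rho(\theta_1^\top x,\dots,\theta_m^\top x)$.

**Property (H2).** Given $\Omega$, the $\theta_j$ are i.i.d. with some law $\gamma_\Omega$. As in S1.5, $\|\hat\gamma-\gamma_\Omega\|_{\mathcal H}\le C\sqrt{\ln m/m}$ with probability at least $1-1/m$.

Following Hoeffding (1963), write $\gamma_\Omega$ as the average, over permutations of $[d]$, of the empirical law of $\lfloor d/s\rfloor$ normalized sums over disjoint $s$-sets. These sums are i.i.d. standard normal, so convexity gives $\mathbb E\|\gamma_\Omega-\gamma\|_{\mathcal H}\le C/\sqrt d$. Changing one $\omega_b$ changes this norm by at most $s/d$. By McDiarmid's inequality, it is at most $C\sqrt{\ln m/d}$ with probability at least $1-1/m$. The argument of S1.5 now gives (H2) with the stated $\xi$.

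**Property (H1).** We may assume that $mp$ exceeds a large constant, so that $m$ and $d$ are large. Condition on $S_j$ and $(\omega_b)_{b\in S_j}$. Choose $s+1$ disjoint blocks of $d'\ge d/C$ indices outside $S_j$, and $s+1$ disjoint groups of $m'\ge m/C$ units other than $j$. Pair the groups with the blocks.

For each pair, let $U$ count the units $l$ in the group such that $S_l$ lies in the block and $\theta_l\in A$. The $s+1$ counts are conditionally independent. Each has mean $m'\pi p$, where $\pi=\binom{d'}s/\binom ds\ge1/C$.

Two uniform $s$-subsets of a block share exactly $q$ indices with probability at most $(s^2/d')^q$. In that case the two vectors have correlation $q/s$, and they are independent when $q=0$. Gaussian hypercontractivity (Nelson, 1973) implies that $\varrho$-correlated standard normal vectors both lie in $A$ with probability at most $p^{2/(1+\varrho)}$. For $q\ge1$ and $\varrho=q/s$, this is at most $p^2\,p^{-2q/(s+1)}$. Using $d\ge m^{2/(s+1)}$ and Chebyshev's inequality,

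$$\Pr(U=0)\le\frac{\operatorname{Var}U}{(\mathbb EU)^2}\le\frac1{m'\pi p}+\sum_{q=1}^s\Big(\frac{s^2p^{-2/(s+1)}}{d'}\Big)^q\le C(mp)^{-2/(s+1)}.$$

Multiplying over the $s+1$ pairs gives (H1).

Finally, if $k\ge4$ and $d\ge m^{4/k}$, then $\min\{m,d\}\ge m^{4/k}$. Up to logarithms, $m\xi^{1+k/2}$ is then at most $m^{-2/k}$, so it is $O(\epsilon^2)$. Apply Corollary 3. ∎

## S2 Supplementary material for Section 5

For $L=2$, write $g=\eta_1-\eta_2$. Every 1-Lipschitz $g$ with $|g|\le1/2$ defines a member of $\mathcal P$.

### S2.1 Proof of Theorem 6

The upper bound is Corollary 3. For the lower bound we distinguish two cases, using a constant $C_3\ge1$ chosen in the first.

**Case $m\le n/C_3$.** Let $\Delta=\epsilon/C_4\le1/4$ and $g(u)=\Delta-\|u-x\|/4$, so that class 1 is optimal at $x$. Outside $B(x,16\Delta)$ we have $g\le-3\Delta$. By (A2), $g$ therefore has average at most $-\Delta$ on every set of mass at least $2K(16\Delta)^k$.

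By Lemma 1(i), an active region of smaller mass exists with probability at most $Cm\Delta^{k+2}$. By Lemma S1, some larger active region has $N_{2j}\le N_{1j}$ with probability at most $Cm(n\Delta^2)^{-1-2/k}$. The sum of these bounds is

$$CC_4^{-(k+2)}+C(C_4^2m/n)^{1+2/k}.$$

Choose $C_4$ and then $C_3$ to make this at most $1/2$. Outside these events, either $F_2(x)<F_1(x)$ or no unit is active and the scores tie. So the error probability is at least $1/4$, and $\mathcal E(x)\ge\Delta/4$. This suffices because $\delta\le\epsilon$.

**Case $m>n/C_3$.** Let $\Delta=A\delta$ and $t=A\epsilon$ for a large constant $A$. For large $m$ and $n$ we have $t\le1$, and $\Delta\le1/2$ by (1). Let $P$ be the law of the experiment when $g\equiv\Delta$. Let $P'$ be its law when $g=-\Delta$ on $B(x,t)$ and $g=\Delta$ elsewhere.

Theorem 2 does not require continuity of $\eta$. It gives

$$P'(\hat y(x)=2)\ge1-C(A^{-2}+A^{-2-4/k})\ge1/2.$$

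The likelihood ratio satisfies

$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2=\Big(1+\frac{4\Delta^2\mu(B(x,t))}{1-\Delta^2}\Big)^n\le e^{6Knt^k\Delta^2}=e^{6KA^{k+2}}.$$

By Cauchy–Schwarz, $P(\hat y(x)=2)\ge\frac14e^{-6KA^{k+2}}$. Hence $\mathcal E(x)\ge\delta/C$ under $P$. This suffices because $\epsilon\le\sqrt{C_3}\,\delta$. ∎

### S2.2 Proof of Theorem 7

**(a)** A score is nonzero only if $N_{ij}=0$ for some class $i$ and some active unit $j$. Given the hash, $\Pr(N_{ij}=0)\le e^{-n\mu(R_j)/K}$. Apply (H2), a union bound, and Lemma S1(a) with $\lambda=n/K$.

**(b)** Let $\mathbb S_1$ and $\mathbb S_2$ be the unit spheres of two orthogonal $(k+1)$-dimensional subspaces, and let $\mu$ be uniform on their union. Take $L=2$, with $\eta_1=2/3$ on $\mathbb S_1$ and $\eta_1=0$ on $\mathbb S_2$. Fix $x\in\mathbb S_1$, where class 1 is optimal. Put $v=\epsilon^k$ and $\nu_j=\mu(R_j\cap\mathbb S_1)$.

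Lemma 1, applied to $\mathbb S_1$, gives

$$\Pr(x\in R_j,\ \nu_j<24v)\le C/m,\qquad\Pr(x\in R_j,\ \nu_j\le v)\ge1/(Cm).$$

Independently of these events, the projection of $\theta_j$ onto the second subspace has norm at least $2\tau$ with constant probability. In that case $\mu(R_j\cap\mathbb S_2)\ge1/C$.

The rows are independent, so for large $m$ the following has probability at least

$$m\cdot(Cm)^{-1}(1-C/m)^{m-1}\ge1/C.$$

Exactly one active unit $l$ has $\nu_l<24v$, and this unit has $\nu_l\le v$ and $\mu(R_l\cap\mathbb S_2)\ge1/C$.

On this event, $R_l$ has class-1 mass at most $v$. For large $m$, every active region, including $R_l$, has class-2 mass at least $8v$. As in Step 3 of S1.3, with probability tending to 1,

$$F_1(x)\ge\beta^{2nv}>m\beta^{4nv}\ge F_2(x).$$

So class 2 is predicted with probability bounded away from zero, uniformly over $x\in\mathbb S_1$. ∎

### S2.3 Proof of Theorem 8

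Write $\kappa=\kappa_n$, $r_l=\|X_l-x\|$, $W=\sum_l\kappa(r_l)$ and $V=(\sum_l\kappa(r_l)^2)^{1/2}$. Here $\epsilon=n^{-1/(k+2)}$, and constants may depend on the constant in the hypothesis.

**Anti-concentration.** There is an absolute constant $a_0>0$ with the following property. Conditional on the inputs, if $|g|\le1/2$ and $\sum_l\kappa(r_l)g(X_l)\le a_0V$, then class 2 is predicted with probability at least $a_0$.

If $V=0$, the scores tie and this is clear. Otherwise, let $Z$ be the centered difference of the two scores. It satisfies $\frac34V^2\le\mathbb EZ^2\le V^2$ and $\mathbb EZ^4=O(V^4)$. Hölder's inequality gives $\mathbb EZ_-=\frac12\mathbb E|Z|=\Omega(V)$. The Paley–Zygmund inequality applied to $Z_-$ proves the property.

**On the $k$-sphere.** Let $b=A\epsilon$. Choose the constant $A\ge1$ so large that the error probability is at most $a_0/10$ whenever $\eta\in\mathcal P$ and $g(x)=b$. Apply the property above to $g\equiv b$ and to $g(u)=b-\|u-x\|/4$. With probability at least $0.8$, the inputs satisfy both

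$$a_0V<bW\qquad\text{and}\qquad\sum_l\kappa(r_l)\,r_l<4bW.\tag{S3}$$

The second inequality shows that points with $r_l>8b$ carry less than half of $W$.

Let $b'=\epsilon/A'$ for a large constant $A'$. With probability tending to 1, at most $CA'^{-k}\epsilon^{-2}$ points have $r_l<b'$, with $C$ independent of $A'$. By Cauchy–Schwarz and the first inequality in (S3), they carry at most $W/4$ once $A'$ is large.

The remaining weight, at least $W/4$, lies on the points with $b'\le r_l\le8b$. With probability tending to 1 there are at most $C\epsilon^{-2}$ of them. Thus $0<W\le C\epsilon^{-2}\kappa(b')$.

Fix $y\in[b',2]$. With probability tending to 1, uniformly in $y$, at least $ny^k/C$ points have $r_l\in[y/2,y]$. Then (S3) gives $\kappa(y)\,ny^{k+1}\le CbW$. For large $n$ all these events hold together with positive probability. Since $\kappa$ is deterministic, we conclude that $\kappa(b')>0$ and

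$$\kappa(y)\le C\kappa(b')(\epsilon/y)^{k+1}\qquad(b'\le y\le2).\tag{S4}$$

**On the $(k+1)$-sphere.** Now $r_l$ has density at most $Cy^k$. By (S4), the expected weight of the points with $r_l\ge b'$ is at most

$$Cn\epsilon^{k+1}\kappa(b')\ln n=C\epsilon^{-1}\kappa(b')\ln n.$$

With probability tending to 1, the number of points with $r_l<b'$ lies between $\epsilon^{-1}/C$ and $C\epsilon^{-1}$. Their total weight $W'$ then satisfies $\epsilon^{-1}\kappa(b')/C\le W'\le C\epsilon^{-1/2}V$. By Markov's inequality, with probability at least $1/2$,

$$W\le CW'\ln n\le C\epsilon^{-1/2}V\ln n.$$

Take $g\equiv\sqrt\epsilon/(C'\ln n)$ for a large constant $C'$. On the last event $gW\le a_0V$, so the error probability is at least $a_0/2$. Therefore $\mathcal E(x)\ge n^{-1/(2k+4)}/(C\ln n)$. ∎
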